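# PERTURBING ONLY THE OUTPUT GAIN: LAYER-SELECTIVE FEDERATED SAM CAN LEARN INVARIANCE TO AN UNKNOWN SYMMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated Sharpness-Aware Minimization (SAM) has been reported to generalize better when only a few output-side layers are perturbed. We prove a mechanism that can produce such an advantage. We study smooth networks with a normalized output and squared loss, and perturb only the scalar output gain. With small steps, large batches and a sufficient radius, the algorithm replaces the average client gradient by the shortest vector in the affine hull of the client gradients. We characterize exactly which radii make it follow a given path of this kind.

Suppose further that the clients differ by an unknown compact group of orthogonal input transformations, and that the group-augmented distribution is an affine combination of theirs. Wide networks then train as if on the augmented data. For deep networks with a wide first layer and a random-feature branch, the output converges to the Bayes-optimal invariant predictor on every unseen client in the same family. Two clients with the same spurious bias, at different strengths, can suffice. We also give a two-client example in which gain-only perturbation is optimal, while exact-gradient FedAvg and full-model FedSAM, at every radius with small steps, do no better than chance on an unseen client.

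## 1 INTRODUCTION

A model trained by federated learning (McMahan et al., 2017) is often used by clients that took no part in training. If every training client carries the same spurious correlation, averaging their updates preserves it. Reweighting the clients with nonnegative weights preserves it too.

SAM (Foret et al., 2021) evaluates each gradient after an adversarial change of the weights, and FedSAM (Qu et al., 2022) runs it on every client. Later work has mostly treated the disagreement between local perturbations as an error to correct. FedLSAM (Anonymous, 2026) instead perturbs only a few layers. Its authors argue that some layers have similar local and global landscapes, observe that the selected layers lie mainly near the output, and report higher accuracy than FedSAM. Their theorem bounds a training gradient norm, and the bound worsens with the radius. It leaves open what perturbing fewer layers can achieve statistically.

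We answer this for one selection, the gain of a normalized output. Every client's loss is the same parabola in this parameter, up to translation. *The local perturbations of the gain then act as Lagrange multipliers that force all clients to improve at the same rate.* They can give a client a negative weight, so training can extrapolate beyond every mixture of the clients.

We prove three results, all for squared loss and this fixed selection.

- **Trajectory (Theorem 2).** For any smooth network with output bounded away from zero, the algorithm tracks each steepest equal-progress path that satisfies an explicit radius condition. The condition is also necessary. The error bound allows local steps, client sampling and reuse of a finite dataset.
- **Generalization (Theorem 4).** Suppose the clients differ by an unknown orthogonal symmetry, their affine hull contains the symmetrized distribution, and the radius is large enough. Then a class of wide, deep networks with a random-feature branch learns the optimal invariant predictor. The relation between inputs and labels is otherwise arbitrary.
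- **Separation (Proposition 5 and Theorem 6).** No learner that sees only the pooled distribution has this guarantee. In a two-layer example with exact gradients and small steps, only one of the four possible layer selections succeeds, however the others' radii are tuned.

## 2 RELATED WORK

### 2.1 Federated and Selective SAM

FedLESAM (Fan et al., 2024) and FedGF (Lee & Yoon, 2024) move local perturbations toward a global one. Our mechanism needs the perturbations to differ between clients. Mueller et al. (2023) found empirically that perturbing only normalization parameters can outperform full SAM. Under distribution shift, Huang et al. (2023) perturb parameters identified as invariant, and Zhang et al. (2024) add the variance of domain losses to the perturbation step. We know of no earlier proof that a SAM method learns a nonparametric invariant predictor.

### 2.2 Learning Invariant Predictors

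The penalty that arises below is an unsquared version of the invariant risk minimization (IRM) penalty of Arjovsky et al. (2019). It is also a form of risk extrapolation, and the idea of using affine combinations of environments is due to Krueger et al. (2021). Superquantile aggregation (Pillutla et al., 2021) and multiple-gradient descent (Désidéri, 2012) use nonnegative combinations.

Rosenfeld et al. (2021) show that nonlinear predictors can nearly minimize such objectives and still fail on new environments. Gu et al. (2024) obtain nonparametric guarantees for a solution of a minimax problem, without proving that gradient training finds it. The closest guarantees for training itself concern linear models (Wang et al., 2024) and matrix sensing, including quadratic networks (Xu et al., 2024). Xu et al. also obtain invariance from heterogeneity without an explicit penalty.

Our assumptions on the shift differ from those in these works. To our knowledge, Theorem 4 is the first guarantee in this line that covers both a nonparametric target and the stochastic training of a nonlinear network.

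The proofs use sliding motion (Filippov, 1988), the one-sided stability of weakly convex functions (Davis & Drusvyatskiy, 2019), mean-field coupling (Mei et al., 2019), and random Fourier features (Rahimi & Recht, 2007). It is known that mean-field training preserves symmetry on symmetric or augmented data (Hajjar & Chizat, 2023; Maass & Fontbona, 2024). Here the data need not be symmetric, and the learner does not know the group.

## 3 METHOD

### 3.1 Federated Learning with a Perturbed Output Gain

An example is a pair $(z,y)$. The input $z$ lies in a fixed centered ball of $\mathbb R^d$, and $y\in\mathbb R^K$ is one-hot. Client $i\in[m]$ holds $n$ independent examples from $P_i$. We write $\|\cdot\|_P$ for the $L^2(P)$ norm.

The model is $\mathbf x=(\gamma,\theta)$, with a scalar gain $\gamma$ and backbone weights $\theta$ in a Euclidean or separable Hilbert space. The backbone output $H_\theta(z)\in\mathbb R^K$ is divided by its root mean square over the current batch or distribution $P$:

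$$f_{\mathbf x,P}=\gamma\,H_\theta/\|H_\theta\|_P .$$

The squared loss is

$$F_P(\mathbf x)=\tfrac12\mathbb E_P|f_{\mathbf x,P}-y|^2=\tfrac12(1+\gamma^2)-\gamma c_P(\theta),\qquad c_P(\theta)=\frac{\mathbb E_P\langle y,H_\theta\rangle}{\|H_\theta\|_P}. \tag{1}$$

We call $c_P\in[-1,1]$ the *score*. Put $q_P=\partial_\gamma F_P=\gamma-c_P$, and abbreviate the subscript $P_i$ to $i$. The gradient after perturbing the gain by $\epsilon$ is

$$V_P(\mathbf x,\epsilon)=\big(\gamma+\epsilon-c_P,\;-(\gamma+\epsilon)\nabla c_P\big)=\nabla F_P(\mathbf x)+\epsilon\nabla q_P(\mathbf x). \tag{2}$$

**Algorithm 1** (FedLSAM with the gain as its selected layer). In round $t$:

1. The server draws a uniform set $\mathcal A_t$ of $a$ clients and sends them $\mathbf x_t$.
2. Each of these clients takes $\tau$ steps. A step uses a batch $\mathcal B$ of $b\le n$ distinct local examples and sets
$$\epsilon=r\operatorname{sign}q_{\mathcal B}(\mathbf x),\qquad \mathbf x\leftarrow\mathbf x-\eta V_{\mathcal B}(\mathbf x,\epsilon).$$
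3. The server averages the results to obtain $\mathbf x_{t+1}$.

Each $\mathcal A_t$ is drawn independently of the past. Client sets and batch indices are jointly independent of the data and the initialization. *Exact gradients*, or $b=\infty$, means that $P_i$ replaces $\mathcal B$.

### 3.2 The Gradient Norm Penalty Is Exact

For every radius, (1) gives

$$\max_{|\epsilon|\le r}F_i(\gamma+\epsilon,\theta)=F_i(\mathbf x)+r|\gamma-c_i(\theta)|+\tfrac12r^2 .$$

The second-order term is constant, so a large radius introduces no Taylor error. The penalties vanish on all clients exactly when all scores equal $\gamma$.

### 3.3 Perturbation Cost

By (2), the perturbation only changes the scalar that multiplies $\nabla c_{\mathcal B}$. A step therefore needs one forward and one backward pass. Communication and client memory are those of FedAvg.

### 3.4 Trajectory Analysis

All proofs are in the Appendix.

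**Assumption 1** (Smooth backbone). There is $\ell>0$ with $|H_\theta(z)|\ge\ell$ for all $\theta,z$. On every ball around the initialization $\theta_0$, both $H_\theta(z)$ and its $\theta$-derivative are bounded and Lipschitz in $\theta$, uniformly in $z$.

The lower bound holds if the outputs sum to one or have unit length. Let $\mathcal K_\varrho=\{|\gamma|\le3,\ \|\theta-\theta_0\|\le\varrho\}$. The update is discontinuous, but it is stable near points where $q_P$ is small.

**Lemma 1** (One-sided stability). *Under Assumption 1, for each $\varrho,r$ there is $C$ such that*

$$\langle V_P(\mathbf x,\epsilon)-V_P(\mathbf x',\epsilon'),\,\mathbf x-\mathbf x'\rangle\ge-C\|\mathbf x-\mathbf x'\|^2-2r|q_P(\mathbf x')|$$

*for every distribution $P$, all $\mathbf x,\mathbf x'\in\mathcal K_\varrho$, $\epsilon=r\operatorname{sign}q_P(\mathbf x)$ and $|\epsilon'|\le r$.*

A *consensus path* is a Lipschitz curve $\theta(s)$, $s\in[0,S]$, starting at $\theta_0$, with two properties. First, all clients have the same score $c(s)>0$ along it. Second, there are bounded measurable $\kappa_i(s)$ with $\sum_i\kappa_i=0$ such that, for almost every $s$,

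$$\dot\theta=vu,\qquad u=\frac1m\sum_i(1+\kappa_i)\nabla c_i(\theta),\qquad v=\frac{c}{1+\|u\|^2}. \tag{3}$$

The path is *$r$-feasible* if the $\kappa_i$ can be chosen so that, almost everywhere,

$$\max_i|(1+\kappa_i)v-c|\le r. \tag{4}$$

Since $0<v\le c\le1$, the left side is at most $v\max_i|\kappa_i|+c-v$. Hence (4) holds whenever $r\ge\max\{1,\max_i|\kappa_i|\}$.

Differentiating the common score gives $\dot c=v\langle\nabla c_i,u\rangle$ for every $i$. Averaging with the weights in (3) yields

$$\langle\nabla c_i,u\rangle=\|u\|^2\quad\text{for all }i,\qquad \dot c=v\|u\|^2=c-v. \tag{5}$$

Thus $u$ is the shortest vector in the affine hull of the $\nabla c_i$. Equivalently, it is their average with every direction $\nabla c_i-\nabla c_j$ projected out.

**Theorem 2** (Trajectory). *Under Assumption 1, let $\theta(s)$ be a consensus path on $[0,S]$. Put $X(s)=(c(s),\theta(s))$ and start Algorithm 1 at $X(0)$.*

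*(i) If the path is $r$-feasible, then for every $t\le S/(\eta\tau)$,*

$$\mathbb E\min\{1,\|\mathbf x_t-X(t\eta\tau)\|^2\}\le C\big(\eta\tau+b^{-1/2}\big).$$

*The constant depends only on $S$, $r$ and the constants of Assumption 1 on the ball of radius $2S+2$.*

*(ii) Use exact gradients and full participation. If $\max_{t\le S/(\eta\tau)}\|\mathbf x_t-X(t\eta\tau)\|\to0$ along a sequence with $\eta\tau\to0$, then the path is $r$-feasible.*

**Remark 1** (Existence). If $H_{\theta_0}$ is a constant positive multiple of $\mathbf 1$, every distribution has initial score $K^{-1/2}$. Suppose also that the affine hull of the $\nabla c_i$ has constant dimension near $\theta_0$. Its shortest vector, and that vector's coefficients in an affine basis of client gradients, are then locally Lipschitz. So (3) has a local solution. All scores change at the same rate along it, which makes it a consensus path.

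**Corollary 3** (Label skew). *Suppose in addition that $|H_\theta(z)|\equiv1$. Then the consensus paths depend on the clients only through the affine hull of $P_1,\dots,P_m$. Every distribution in this hull has loss $\frac12(1-c(s)^2)$ at $X(s)$.*

*In particular, let the clients share their class-conditional distributions, and let their matrix of class proportions have rank $K$. Then the paths do not depend on the proportions, and all classes have equal loss along them. The required radius may depend on the proportions.*

### 3.5 Generalization Analysis

Let $G$ be a compact group of orthogonal maps of $\mathbb R^d$. For a distribution $Q$, let $Q^G$ be the law of $(gz,y)$, where $(z,y)\sim Q$ and $g$ is independent and Haar distributed.

**Assumption 2** (Hidden symmetry). The clients have a common augmentation $P_i^G=P_\star$. Moreover, $P_\star=\frac1m\sum_i(1+\kappa_i)P_i$ for some real numbers $\kappa_i$.

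The algorithm is given neither $G$ nor the $\kappa_i$. The possible test clients form the family $\mathcal Q=\{Q:Q^G=P_\star\}$. Such a client may choose the transformation of each example adversarially, using its label.

Let $\mu(z)=\mathbb E_{P_\star}[y\mid z]$. Averaging over $G$ gives a version that is invariant everywhere, and we use that version. Its risk is the same on all of $\mathcal Q$, and it is Bayes optimal on $P_\star\in\mathcal Q$. It is therefore minimax optimal over $\mathcal Q$.

**Remark 2** (Number of clients). Let $G$ be finite. Suppose client $i$ draws from a common base distribution and applies $g\sim\pi_i(\cdot\mid y)$. These kernels span an affine space of dimension $K(|G|-1)$ that contains the uniform kernel. Any $K(|G|-1)+1$ affinely independent kernels therefore give Assumption 2, whatever $d$ is.

Fewer clients can suffice. In Colored MNIST (Arjovsky et al., 2019), color agrees with the label with probability $0.8$ in one environment and $0.9$ in the other. The group swaps the two color channels, and $P_\star=4P_1-3P_2$. Hence $\kappa=(7,-7)$.

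**The network.** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Let $\mathcal N(\zeta,\cdot)$ be any jointly smooth, bounded map between finite-dimensional spaces, such as a tanh network of any depth with weights $\zeta$. Set

$$H_\theta(z)=\tfrac1K\mathbf 1+\Pi\big[W\mathcal N(\zeta,U_\theta(z))+R_\theta(z)\big], \tag{6}$$

$$U_\theta(z)=\frac1N\sum_{j=1}^N\tanh(\alpha_j)\tanh(w_j^\top z+\beta_j),\qquad R_\theta(z)=\frac1N\sum_{j=1}^Np_j\cos(\omega_j^\top z+\phi_j).$$

Here $\alpha_j$ is a vector of fixed dimension, tanh acts coordinatewise, and $p_j\in\mathbb R^K$. The trained weights are $\zeta$, $W$ and $\vartheta_j=(\alpha_j,w_j,\beta_j,p_j)$. The pairs $(\omega_j,\phi_j)$ are frozen.

Gradients are taken in the norm $\|\theta\|^2=|\zeta|^2+|W|^2+\frac1N\sum_j|\vartheta_j|^2$, the usual mean-field scaling. Initially $W=0$, $p_j=0$, $\gamma=K^{-1/2}$, and $\zeta$ has any fixed value. The remaining variables are independent: $\alpha_j,w_j,\beta_j,\omega_j$ are standard Gaussian, and $\phi_j$ is uniform on $[0,2\pi]$.

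Write $c_\star=c_{P_\star}$. At infinite width, define the *augmented flow* by

$$\dot\theta=\frac{c_\star\nabla c_\star}{1+\|\nabla c_\star\|^2},\qquad f_s=c_\star(\theta(s))\frac{H_{\theta(s)}}{\|H_{\theta(s)}\|_{P_\star}}. \tag{7}$$

Up to a change of time, the backbone follows ordinary gradient flow on fully augmented data.

**Theorem 4** (Learning the invariant predictor). *Under Assumption 2, run Algorithm 1 on the network (6) with $r\ge\max\{1,\max_i|\kappa_i|\}$ and $\eta\le1$. Let $S=T\eta\tau$. Then*

$$\sup_{Q\in\mathcal Q}\mathbb E\|f_{\mathbf x_T,Q}-f_S\|_Q^2\le C\big(\eta\tau+b^{-1/2}+N^{-1/2}\big), \tag{8}$$

*where $C$ depends only on $S,r,K$, the input radius, $\mathcal N$ and the initial $\zeta$. Moreover, $\|f_S-\mu\|_Q^2=\mathcal E(S)$ for every $Q\in\mathcal Q$, where $\mathcal E$ is nonincreasing and tends to zero.*

*Consequently, for every $\delta>0$ and every sufficiently large $S$, all sufficiently large $b,N$ and sufficiently small $\eta\tau$ give*

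$$\sup_{Q\in\mathcal Q}\mathbb E F_Q(\mathbf x_T)\le\inf_f\sup_{Q\in\mathcal Q}\tfrac12\mathbb E_Q|f(z)-y|^2+\delta,$$

*where the infimum is over all measurable predictors.*

**Remark 3.** The radius stays fixed as $\delta\to0$. For fixed $S$ and $r$, the constant in (8) does not depend on $d$, $G$, the number of clients or the participation rate.

## 4 COMPARISON ON SOLVABLE EXAMPLES

### 4.1 Settings

The comparisons below are proved rather than simulated. They use the two-bit model of Kamath et al. (2021). The label is a uniform sign $Y$, encoded as $y=(\frac{1+Y}2,\frac{1-Y}2)$. Under $P_{\rho_1,\rho_2}$, the bits $z_1,z_2\in\{\pm1\}$ are conditionally independent, and $z_k=Y$ with probability $(1+\rho_k)/2$. A model predicts its larger output, with ties decided by a fair coin.

The federation $\{P_{\rho,0.6},P_{\rho,0.8}\}$ satisfies Assumption 2. The group flips $z_2$, $P_\star=P_{\rho,0}$, and $\kappa=(7,-7)$. Its family $\mathcal Q$ contains the *reversed client*, which keeps the law of $(z_1,Y)$ and sets $z_2=-z_1$.

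### 4.2 Comparison with Pooled Training

**Proposition 5.** *Consider the federation with $\rho=0.7$ and its copy with the two bits exchanged. Suppose the law of a learner's output depends on the clients only through $\frac12(P_1+P_2)$. For at least one of the two federations, its expected error on the reversed client is at least $1/2$. In both federations, Algorithm 1 with $r\ge7$ has expected error tending to $0.15$ in the limit of Theorem 4.*

The lower bound covers centralized SAM on the pooled distribution, with any architecture, radius and choice of layers.

### 4.3 Ablation of the Perturbed Layer

Let $\chi$ be smooth, odd and nondecreasing, with $\chi'(0)=0.1$ and $\chi=0.1$ on $[1,\infty)$. Take the one-neuron backbone

$$H_\theta=\Big(\frac{1+\hat h}2,\frac{1-\hat h}2\Big),\qquad \hat h(z)=\chi\Big(100\Big[\theta_1\frac{z_1+z_2}2+\theta_2\frac{z_1-z_2}2\Big]\Big).$$

Start from $\theta=0$ and $\gamma=2^{-1/2}$. The model has two layers, $\theta$ and $\gamma$. Selecting a set of layers means perturbing it by $r$ times its normalized local gradient, or by zero if that gradient vanishes.

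**Theorem 6** (Separation). *Consider this network and the federation with $\rho=0.5$.*

*(i) Select $\gamma$ alone, fix $r\ge7$, and let $T\eta\tau=1$. With probability at least $1-C(\eta\tau+b^{-1/2})$, the final classifier has the minimax error $1/4$ on every client in $\mathcal Q$.*

*(ii) Select no layer (FedAvg), $\theta$ alone, or both layers (FedSAM). Use exact gradients, any $r\ge0$, any $\eta\le0.1/(1+r)$, and any $\tau$ and client sampling. In every round, the error on the reversed client is at least $1/2$.*

In this example, any radius large enough to give a client a negative weight also saturates the hidden unit, if that unit is perturbed. Selecting the gain alone avoids the conflict.

## 5 CONCLUSION

Local perturbations of a normalized output gain supply signed client weights at the cost of FedAvg. Under Assumption 2 and with a sufficient radius, these weights reproduce augmentation by an unknown group and lead the network (6) to the optimal invariant predictor. Perturbing more layers can destroy the effect.

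**Limitations and Future Work –** We fix the selected layer and do not analyze FedLSAM's top-$k$ rule. Our radii are much larger than those in its experiments, so we do not claim that this mechanism explains the reported accuracies. The analysis uses squared loss and output normalization, with the normalizer computed on the distribution being evaluated. Our constants grow at least exponentially in $S$, and we give no rate for $\mathcal E(S)$. Convergence to $\mu$ uses the frozen random features. Cross-entropy loss and nonlinear group actions remain open.

## REFERENCES

Anonymous. Layer-selective sharpness-aware minimization for efficient and accurate federated learning. Submitted to ICLR 2027, 2026.

M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.

D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

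J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.

Z. Fan et al. Locally estimated global perturbations are better than local perturbations for federated sharpness-aware minimization. *ICML*, 2024.

A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

Y. Gu, C. Fang, P. Bühlmann, J. Fan. Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv preprint, 2024.

K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. *Electron. Res. Arch.*, 2023.

Z. Huang et al. Winning prize comes from losing tickets: Improve invariant learning by exploring variant parameters for out-of-distribution generalization. arXiv:2310.16391, 2023.

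P. Kamath, A. Tangella, D. Sutherland, N. Srebro. Does invariant risk minimization capture invariance? *AISTATS*, 2021.

D. Krueger et al. Out-of-distribution generalization via risk extrapolation (REx). *ICML*, 2021.

T. Lee, S. W. Yoon. Rethinking the flat minima searching in federated learning. *ICML*, 2024.

J. Maass, J. Fontbona. Symmetries in overparametrized neural networks: A mean-field view. *NeurIPS*, 2024.

B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

S. Mei, T. Misiakiewicz, A. Montanari. Mean-field theory of two-layers neural networks: Dimension-free bounds and kernel limit. *COLT*, 2019.

M. Mueller, T. Vlaar, D. Rolnick, M. Hein. Normalization layers are all that sharpness-aware minimization needs. *NeurIPS*, 2023.

K. Pillutla, Y. Laguel, J. Malick, Z. Harchaoui. Federated learning with superquantile aggregation for heterogeneous data. arXiv:2112.09429, 2021.

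Z. Qu et al. Generalized federated learning via sharpness aware minimization. *ICML*, 2022.

A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.

E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. *ICLR*, 2021.

Z. Wang, Y. Hu, P. Bühlmann, Z. Guo. Causal invariance learning via efficient optimization of a nonconvex objective. arXiv preprint, 2024.

Y. Xu, Y. Gu, C. Fang. The implicit bias of heterogeneity towards invariance: A study of multi-environment matrix sensing. *NeurIPS*, 2024.

R. Zhang et al. Domain-inspired sharpness-aware minimization under domain shifts. arXiv:2405.18861, 2024.

## A APPENDIX

Section A.1 proves the trajectory results, Section A.2 proves Theorem 4, and Section A.3 proves the comparisons. The constant $C$ may change from line to line.

### A.1 Trajectory Analysis

**Lemma 7** (Regularity). *Under Assumption 1, $c_P$ and $\nabla c_P$ are bounded and Lipschitz on each ball, uniformly over distributions $P$. If $\theta$ is a fixed point of the ball and $\mathcal B$ consists of $b$ independent draws from $P$, then*

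$$\mathbb E\big[|c_{\mathcal B}(\theta)-c_P(\theta)|+\|\nabla c_{\mathcal B}(\theta)-\nabla c_P(\theta)\|\big]\le Cb^{-1/2}.$$

*Proof.* Put $\psi=(\langle y,H_\theta(z)\rangle,|H_\theta(z)|^2)$ and $\Psi(t_1,t_2)=t_1/\sqrt{t_2}$. Then

$$c_P=\Psi(\mathbb E_P\psi),\qquad \nabla c_P=\sum_{k=1}^2\partial_k\Psi(\mathbb E_P\psi)\,\mathbb E_P\nabla\psi_k. \tag{9}$$

Both $\psi$ and $\nabla\psi$ are bounded and Lipschitz on the ball. The values of $\psi$ lie in a compact rectangle with $t_2\ge\ell^2$, where $\Psi$ is smooth. This proves the first claim.

An average of $b$ independent bounded Hilbert-space vectors has mean squared error at most $C/b$. Applying this to $\psi$ and $\nabla\psi$ in (9) proves the second claim. ∎

It follows that $V_P(\cdot,\epsilon)$, $q_P$ and $\nabla q_P$ are bounded and Lipschitz on the convex set $\mathcal K_\varrho$, uniformly in $P$ and $|\epsilon|\le r$.

*Proof of Lemma 1.* By (2),

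$$V_P(\mathbf x,\epsilon)-V_P(\mathbf x',\epsilon')=\big[V_P(\mathbf x,\epsilon)-V_P(\mathbf x',\epsilon)\big]+(\epsilon-\epsilon')\nabla q_P(\mathbf x').$$

Take the inner product with $\mathbf x-\mathbf x'$. The bracket contributes at least $-C\|\mathbf x-\mathbf x'\|^2$. By Taylor's theorem, the last term contributes at least

$$(\epsilon-\epsilon')\big(q_P(\mathbf x)-q_P(\mathbf x')\big)-C\|\mathbf x-\mathbf x'\|^2.$$

Finally, $(\epsilon-\epsilon')q_P(\mathbf x)\ge0$ and $|\epsilon-\epsilon'|\le2r$. ∎

**Lemma 8** (Tracking an approximate path). *Under Assumption 1, let $X$ be a deterministic $\Lambda$-Lipschitz curve on $[0,S]$, with $X(0)=\mathbf x_0$ and gain in $[-1,1]$. Let $\epsilon_i:[0,S]\to[-r,r]$ be deterministic and measurable. Define*

$$D=\int_0^S\Big(\Big\|\dot X+\frac1m\sum_iV_i(X,\epsilon_i)\Big\|+\frac1m\sum_i|q_i(X)|\Big)ds .$$

*Put $h=\eta\tau$. For every $t\le S/h$,*

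$$\mathbb E\min\{1,\|\mathbf x_t-X(th)\|^2\}\le C(D+h+b^{-1/2}).$$

*Here $C$ depends only on $S,r,\Lambda$ and the constants of Assumption 1 on the ball of radius $\Lambda S+2$.*

*Proof.* Work on $\mathcal K=\mathcal K_{\Lambda S+2}$, and let $M\ge1$ bound every $\|V_P\|$ there. We may assume $hM\le1$, since otherwise the claim holds with $C=M$.

**Discretizing the curve.** Write $X_t=X(th)$ and $\Delta_t=\mathbf x_t-X_t$. Let $D_t$ be the contribution of $[th,(t+1)h]$ to $D$, and let $\bar\epsilon_{t,i}$ be the mean of $\epsilon_i$ on that interval. Put $\bar V_{t,i}=V_i(X_t,\bar\epsilon_{t,i})$. Since $V_i$ is affine in $\epsilon$, and $V_i,q_i$ are Lipschitz in $\mathbf x$,

$$\Big\|X_{t+1}-X_t+\frac hm\sum_i\bar V_{t,i}\Big\|+\frac hm\sum_i|q_i(X_t)|\le D_t+Ch^2. \tag{10}$$

**One local step.** Let $\nu$ be the first round with $\|\Delta_t\|>1$, and suppose $t<\nu$. By induction on the local steps, every local iterate lies within $hM$ of $\mathbf x_t$, and hence in $\mathcal K$.

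Consider a step of client $i$ with iterate $\mathbf x$, batch $\mathcal B$ and perturbation $\epsilon$. Apply Lemma 1 with $P=\mathcal B$ to $(\mathbf x,\epsilon)$ and $(X_t,\bar\epsilon_{t,i})$. Replacing $\mathbf x-X_t$ by $\Delta_t$ costs at most $Ch$, so

$$\langle V_{\mathcal B}(\mathbf x,\epsilon)-V_{\mathcal B}(X_t,\bar\epsilon_{t,i}),\Delta_t\rangle\ge-C(\|\Delta_t\|^2+h)-2r|q_{\mathcal B}(X_t)|.$$

Let $e_{\mathcal B}=|c_{\mathcal B}-c_i|+\|\nabla c_{\mathcal B}-\nabla c_i\|$, evaluated at the backbone of $X_t$. Since $\|\Delta_t\|\le1$,

$$\langle V_{\mathcal B}(\mathbf x,\epsilon),\Delta_t\rangle\ge\langle\bar V_{t,i},\Delta_t\rangle-C\big(\|\Delta_t\|^2+h+|q_i(X_t)|+e_{\mathcal B}\big).$$

**One round.** The increment $\mathbf x_{t+1}-\mathbf x_t$ is $-h$ times the average of the $a\tau$ local directions. Also $\|\Delta_{t+1}-\Delta_t\|\le Ch$. Let $\bar e_t$ be the average of the corresponding $e_{\mathcal B}$. Expanding the square gives, on $\{t<\nu\}$,

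$$\begin{aligned}\|\Delta_{t+1}\|^2\le{}&(1+Ch)\|\Delta_t\|^2-2\Big\langle\Delta_t,\,X_{t+1}-X_t+\frac ha\sum_{i\in\mathcal A_t}\bar V_{t,i}\Big\rangle\\&+\frac{Ch}a\sum_{i\in\mathcal A_t}|q_i(X_t)|+Ch(h+\bar e_t).\end{aligned}$$

**Taking expectations.** The set $\mathcal A_t$ is independent of $\mathbf x_0,\dots,\mathbf x_t$. In expectation, the two explicit sampled averages therefore become averages over all clients, and (10) bounds them.

The errors $e_{\mathcal B}$ are evaluated at a deterministic point. Given all client sets and batch indices, each batch is an i.i.d. sample from its client. Thus Lemma 7 gives

$$\mathbb E[\mathbf 1_{t<\nu}\,\bar e_t]\le\mathbb E\bar e_t\le Cb^{-1/2}.$$

This step does not require the batch to be independent of the current iterate, so data reuse is allowed. We obtain

$$\mathbb E\|\Delta_{(t+1)\wedge\nu}\|^2\le(1+Ch)\,\mathbb E\|\Delta_{t\wedge\nu}\|^2+C(D_t+h^2+hb^{-1/2}).$$

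Iterate from $\Delta_0=0$ and use $(1+Ch)^t\le e^{CS}$. Since $\min\{1,\|\Delta_t\|^2\}\le\|\Delta_{t\wedge\nu}\|^2$, the lemma follows. ∎

*Proof of Theorem 2.* By (5), $0\le\dot c\le1$ and $\|\dot\theta\|^2=v\dot c\le1$. Hence $X$ is 2-Lipschitz.

(i) Put $\epsilon_i=(1+\kappa_i)v-c$, which lies in $[-r,r]$ by (4). We have $q_i(X)=0$. Equations (2), (3) and (5) give

$$\frac1m\sum_iV_i(X,\epsilon_i)=(v-c,\,-vu)=-\dot X. \tag{11}$$

Apply Lemma 8 with $D=0$.

(ii) Let $\epsilon_i^h(s)$ be the mean perturbation of client $i$ in round $\lfloor s/h\rfloor$. For small $h$, all local iterates lie in $\mathcal K_{2S+2}$ and are uniformly close to $X$. Therefore, uniformly in $t\le S/h$,

$$\mathbf x_t=\mathbf x_0-\int_0^{th}\frac1m\sum_iV_i(X(s),\epsilon_i^h(s))\,ds+o(1).$$

Along a subsequence, each $\epsilon_i^h$ converges weakly in $L^2[0,S]$ to a function $\epsilon_i$ with values in $[-r,r]$. Since $V_i$ is affine in $\epsilon$, we can pass to the limit after pairing with any fixed vector. Thus, almost everywhere,

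$$\dot c=-\frac1m\sum_i\epsilon_i,\qquad\dot\theta=\frac1m\sum_i(c+\epsilon_i)\nabla c_i .$$

Define $\kappa_i=(c+\epsilon_i)/v-1$. These functions are bounded, because $c\ge c(0)$ and $\|u\|\le\|\nabla c_1\|$ keep $v$ away from zero. They sum to zero because $\dot c=c-v$. They represent the same $u$ and satisfy (4). ∎

*Proof of Corollary 3.* Here $c_P=\mathbb E_P\langle y,H_\theta\rangle$ is linear in $P$, and so is its gradient. Equality of the client scores is equivalent to constancy of the score on the affine hull.

If two federations have the same hull, each client of one is a fixed affine combination of the clients of the other. Bounded weights in (3) therefore convert in both directions. The loss formula follows from (1).

In the rank-$K$ case, each class-conditional distribution is a linear combination of the $P_i$. Comparing total masses shows that the coefficients sum to one. So the hull is that of the $K$ class-conditional distributions. ∎

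### A.2 Generalization Analysis

**Lemma 9** (Symmetry gives consensus). *Suppose Assumptions 1 and 2 hold and $c_\star(\theta_0)>0$. Suppose that for each $g\in G$ there is an orthogonal map $O_g$ of the parameter space with*

$$O_g\theta_0=\theta_0,\qquad H_{O_g\theta}(gz)=H_\theta(z).$$

*Then (7) has a global solution, and $H_{\theta(s)}$ is $G$-invariant. On every finite interval, this solution is a consensus path with the constant weights $\kappa_i$ of Assumption 2.*

*Proof.* The vector field in (7) is Lipschitz on balls and has norm at most one. It thus has a unique global solution. Along it, $c_\star$ is positive and nondecreasing.

Since $P_\star$ is invariant, $c_\star\circ O_g=c_\star$. Hence $O_g\theta(s)$ solves the same initial value problem. Uniqueness gives $O_g\theta(s)=\theta(s)$, so $H_{\theta(s)}(gz)=H_{\theta(s)}(z)$.

The function $\psi$ in (9) is therefore invariant along the flow. An invariant function has the same mean under $Q$ and $Q^G$, so

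$$\mathbb E_Q\psi=\mathbb E_{P_\star}\psi\qquad(Q\in\mathcal Q). \tag{12}$$

Thus all scores agree, and the coefficients $\partial_k\Psi$ in (9) are the same for every client. The remaining factors in (9) are linear in the distribution. Assumption 2 now gives $\nabla c_\star=\frac1m\sum_i(1+\kappa_i)\nabla c_i$ along the flow. Comparing total masses in Assumption 2 gives $\sum_i\kappa_i=0$. ∎

*Proof of Theorem 4.*

**Step 1: infinite width.** Call the random initial tuple $\sigma=(\alpha,w,\beta,\omega,\phi)$ of a neuron its *seed*. At infinite width, $\vartheta$ is a square-integrable function of the seed, and the averages in (6) become expectations over $\sigma$.

A neuron's contribution to $(U,R)$ has bounded first and second derivatives in $\vartheta$, uniformly in $\sigma$ and $z$. Hence $(U_\theta,R_\theta)$ has a bounded, Lipschitz derivative in the mean-field norm. It is also bounded on balls around $\theta_0$. The rest of (6) is a smooth map between finite-dimensional spaces, and $\mathbf 1^\top H=1$ gives $|H|\ge K^{-1/2}$. So Assumption 1 holds at every finite width and at infinite width, with constants independent of $N$, $d$ and the seeds.

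Let $g$ act on seeds by $g\sigma=(\alpha,gw,\beta,g\omega,\phi)$, which preserves their law. Let $O_g$ fix $(\zeta,W)$ and send the function $(\alpha,w,\beta,p)(\sigma)$ to $(\alpha,gw,\beta,p)(g^{-1}\sigma)$. This map is orthogonal and fixes the initialization. A change of variables gives $H_{O_g\theta}(gz)=H_\theta(z)$.

The initial score is $K^{-1/2}$, so Lemma 9 applies. The solution of (7) is a consensus path, and it is $r$-feasible by the choice of $r$. In particular, (11) holds with $\epsilon_i=(1+\kappa_i)v-c$.

**Step 2: finite width.** Let $J(\vartheta,\sigma,z)$ be the Jacobian of a neuron's contribution to $(U,R)$. By (9), the block of $\nabla c_P$ for a neuron with seed $\sigma$ and weights $\vartheta$ is

$$\sum_{k=1}^2\partial_k\Psi(\mathbb E_P\psi)\;\mathbb E_P\big[J(\vartheta,\sigma,z)^\top\nabla_{(U,R)}\psi_k\big]. \tag{13}$$

The same formula holds at finite and infinite width.

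Treat the network-level quantities along $\theta(s)$ as given functions of time. Then (13) defines, for each seed, an ordinary differential equation with a uniformly bounded and Lipschitz right side. By uniqueness, its solutions form a version of $\vartheta(s,\cdot)$. This version is $C$-Lipschitz on $[0,S]$ for every seed, and (11) holds seed by seed. In particular, $|p(s,\sigma)|\le C$.

Let $\theta^N(s)$ consist of $(\zeta(s),W(s))$ and the neurons $\vartheta(s,\sigma_j)$, where $\sigma_1,\dots,\sigma_N$ are the algorithm's seeds. Then $X^N=(c,\theta^N)$ is $C$-Lipschitz and starts at $\mathbf x_0$. Put

$$E_s(z)=\big|(U,R)_{\theta^N(s)}(z)-(U,R)_{\theta(s)}(z)\big|.$$

This is the error of an average of independent bounded vectors. Hence $\mathbb E E_s(z)^2\le C/N$ for each $s$ and $z$.

The values of $H$, $\psi$, and the derivatives of $\psi$ in $(\zeta,W,U,R)$ differ between the two networks by at most $CE_s(z)$. The Jacobian in (13) is identical for neuron $j$ and seed $\sigma_j$. Therefore $|q_i(X^N)|\le C\|E_s\|_{P_i}$. Likewise, each block of $\nabla c_i(\theta^N)$ is within $C\|E_s\|_{P_i}$ of its infinite-width counterpart.

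By (11), the defect of $X^N$ satisfies $\mathbb ED\le CN^{-1/2}$. Lemma 8, applied conditionally on the seeds, gives

$$\mathbb E\min\{1,\|\mathbf x_T-X^N(S)\|^2\}\le C(\eta\tau+b^{-1/2}+N^{-1/2}).$$

Since $\eta\le1$, each updated gain is a convex combination of $\gamma$ and $c_{\mathcal B}-\epsilon$. Thus $\|f_{\mathbf x_T,Q}\|_Q=|\gamma_T|\le1+r$. Within distance one of $X^N(S)$, the map $\mathbf x\mapsto f_{\mathbf x,Q}$ is Lipschitz into $L^2(Q)$, uniformly in $Q$. Together, these facts give

$$\|f_{\mathbf x_T,Q}-f_{X^N(S),Q}\|_Q^2\le C\min\{1,\|\mathbf x_T-X^N(S)\|^2\}.$$

By (12), $\|H_{\theta(S)}\|_Q=\|H_{\theta(S)}\|_{P_\star}$. So $\|f_{X^N(S),Q}-f_S\|_Q\le C\|E_S\|_Q$. This proves (8).

**Step 3: the augmented flow reaches $\mu$.** In this step, norms and inner products of functions are in $L^2(P_\star)$. Write

$$H_s=H_{\theta(s)},\qquad\lambda_s=c(s)/\|H_s\|,\qquad e_s=\mu-f_s=\mu-\lambda_sH_s .$$

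The definition of the score gives $\langle e_s,H_s\rangle=0$. Also $\mathbf 1^\top e_s=1-\lambda_s$. Therefore

$$\mathcal E(s):=\|e_s\|^2=\|\mu\|^2-c(s)^2=\langle e_s,\mu\rangle=\frac{1-\lambda_s}K+\langle\Pi e_s,\mu\rangle. \tag{14}$$

So $\mathcal E$ is nonincreasing, and it suffices to show that it vanishes along one sequence.

The derivative of $c_\star$ under a variation $\delta H$ is $\langle e_s,\delta H\rangle/\|H_s\|$. Let $o=(W,p)$ be the output weights. Scaling $o$ produces the variation $H_s-\mathbf 1/K$. With $u=\nabla c_\star$, it follows that

$$\langle u,o\rangle=\frac{\lambda_s-1}{K\|H_s\|},\qquad\frac d{ds}\frac{\|o\|^2}2=v\,\frac{\lambda_s-1}{K\|H_s\|}. \tag{15}$$

We claim that there are times $s_j\to\infty$ with

$$u(s_j)\to0,\qquad\sup_j\|H_{s_j}\|<\infty,\qquad\liminf_j\lambda_{s_j}\ge1. \tag{16}$$

The function $\dot c=c\|u\|^2/(1+\|u\|^2)$ is integrable, and $c\ge K^{-1/2}$. So every set of times of infinite measure contains a sequence $s_j\to\infty$ with $u(s_j)\to0$. Let $I=\{s:\lambda_s\ge1\}$.

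- If $I$ has infinite measure, choose the sequence in $I$. There $\|H_s\|\le c(s)\le1$, so (16) holds.
- Suppose $I$ has finite measure. The derivative in (15) is negative outside $I$. It is at most one on $I$, since $\lambda_s\le1/\|H_s\|\le\sqrt K$. Thus $o$ stays bounded. Because $\mathcal N$ is bounded, so does $\|H_s\|$. Choose any $s_j\to\infty$ with $u(s_j)\to0$. The first identity in (15) gives $\lambda_{s_j}\to1$, and again (16) holds.

Define the bounded linear operator

$$(\Phi e)(\omega,\phi)=\mathbb E_{P_\star}[e(z)\cos(\omega^\top z+\phi)]$$

from $L^2(P_\star)$ functions of $z$ to square-integrable functions of the seed. It is injective. Indeed, if $\Phi e=0$ almost everywhere, continuity makes it zero everywhere. The Fourier transform of the finite measure $e\,dP_\star$ then vanishes, so $e=0$.

The $p$-block of $u$ is $\Phi\Pi e_s/\|H_s\|$. By (16), $\Phi\Pi e_{s_j}\to0$. The sequence $\Pi e_{s_j}$ is bounded, and injectivity forces each of its weak limit points to be zero. Hence $\langle\Pi e_{s_j},\mu\rangle\to0$. Equations (14) and (16) now give $\mathcal E(s_j)\to0$.

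**Step 4: unseen clients.** Both $f_S$ and $\mu$ are invariant. Thus $\|f_S-\mu\|_Q^2=\mathcal E(S)$ and $\|\mu-y\|_Q=\|\mu-y\|_{P_\star}$ for every $Q\in\mathcal Q$. The minimax risk equals $\frac12\|\mu-y\|^2_{P_\star}$. The last claim follows from (8) and the triangle inequality. ∎

### A.3 Comparisons

*Proof of Proposition 5.* The distribution $P_{\rho_1,\rho_2}$ is affine in each argument. Both federations therefore have pooled distribution $P_{0.7,0.7}$, and the learner's output has the same law in both.

The two reversed clients have the same input distribution, which is uniform on $\{(1,-1),(-1,1)\}$. The probability that $Y=z_1$ is $0.85$ for one and $0.15$ for the other. Each is obtained from the other by reversing the label, so the two errors of any classifier sum to one.

For Algorithm 1, the two coordinates of $\mu$ differ by $0.7$ at every input. The mean-square convergence in Theorem 4 therefore implies that the predicted class agrees with that of $\mu$ with probability tending to one. The error of $\mu$ is $0.15$. ∎

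*Proof of Theorem 6.* Put $\chi_k=\chi(100\theta_k)$. Then $\hat h=z_1\chi_1$ when the bits agree, and $\hat h=z_1\chi_2$ when they differ. Direct calculation gives

$$c_i=\frac{1+A_i\chi_1-B_i\chi_2}{\sqrt{2\big(1+\pi_i\chi_1^2+(1-\pi_i)\chi_2^2\big)}},$$

where $(A_i,B_i,\pi_i)$ equals $(0.55,0.05,0.65)$ or $(0.65,0.15,0.7)$.

(i) Flipping $z_2$ corresponds to exchanging $\theta_1$ and $\theta_2$. So Lemma 9 applies, and the augmented flow has $\theta_1=\theta_2$. Their common value solves a scalar autonomous equation. Its initial velocity is positive, because $\mathbb E_{P_\star}[Y(z_1\pm z_2)/2]=1/4$. The value is therefore positive at $s=1$.

By Theorem 2 and Markov's inequality, the final $\gamma,\theta_1,\theta_2$ are all positive with the stated probability. The classifier is then $z_1$. It has error $1/4$ throughout $\mathcal Q$, which is the Bayes error on $P_\star$.

(ii) Since $|\chi_k|\le0.1$, the numerator of $c_i$ lies in $[0.92,1.08]$. Hence $c_i\in[0.6,0.8]$ everywhere. The derivative $\partial c_i/\partial\chi_2$ has the sign of

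$$-B_i\big(1+\pi_i\chi_1^2+(1-\pi_i)\chi_2^2\big)-(1+A_i\chi_1-B_i\chi_2)(1-\pi_i)\chi_2 .$$

This is at most $-0.05+1.08\cdot0.35\cdot0.1<0$. So $\partial c_i/\partial\theta_2\le0$ everywhere.

With perturbation $(\epsilon_\gamma,\epsilon_\theta)$, a local step is

$$\gamma^+=(1-\eta)\gamma+\eta\big(c_i(\theta+\epsilon_\theta)-\epsilon_\gamma\big),\qquad\theta^+=\theta+\eta(\gamma+\epsilon_\gamma)\nabla c_i(\theta+\epsilon_\theta).$$

**Case 1: the gain is not selected, or $r\le0.3$.** Then $|\epsilon_\gamma|\le0.3$. Local steps and averaging preserve $\gamma\ge0.3$, so $\gamma+\epsilon_\gamma\ge0$. Hence $\theta_2\le0$ at all times. On the reversed client, the model predicts $-z_1$ or ties. Its error is $3/4$ or $1/2$.

**Case 2: both layers are selected and $r>0.3$.** We show that the convex set $\{\theta=0,\ 0.5\le\gamma\le0.9\}$ is preserved by every local step, and hence by averaging.

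On this set, $\epsilon_\gamma$ has the sign of $\gamma-2^{-1/2}$. The gain therefore increases when it is below $0.6$ and decreases when it is above $0.8$. It moves by at most $\eta(0.3+r)\le0.1$, so it remains in $[0.5,0.9]$.

Next, $\nabla c_i(0)=\frac{10}{\sqrt2}(A_i,-B_i)$. Thus $\gamma|\nabla c_i(0)|\ge1\ge|q_i|$, which gives $|\nabla F_i|\le\sqrt2\,\gamma|\nabla c_i(0)|$. Each coordinate of $\nabla c_i(0)$ has magnitude at least $|\nabla c_i(0)|/12$. Each coordinate of $\epsilon_\theta$ consequently has magnitude at least

$$\frac{0.3}{12\sqrt2}>0.01 .$$

Both perturbed arguments of $\chi$ lie where $\chi'=0$. So $\nabla c_i(\epsilon_\theta)=0$ and $\theta^+=0$. The model ties on every input in every round, and its error is $1/2$. ∎
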